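# Truthful Bandit Auctions under Arbitrary Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click auction must learn which ads get clicked while keeping advertisers honest about their values. The resulting regret has mostly been studied with one ad per round. Even there, the known lower bound for deterministic mechanisms needs an independence axiom beyond two advertisers, and removing it is an open problem of Babaioff, Sharma and Slivkins. We allow the platform to display any member of an arbitrary family of $N$ sets, each holding at most $m$ of $k$ ads. Unless all ads fit together, we prove that every mechanism that is truthful for each random seed has regret $\Omega(T^{2/3})$ over $T$ rounds, with no structural assumption. For one slot, the minimax regret is $\Theta(k^{1/3}T^{2/3})$, which settles the open problem. We then show that truthfulness in expectation over the seed removes this barrier for every family: an exactly truthful mechanism attains regret $O(\sqrt{mkT\log(mNT)})$, even against adversarial clicks.

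## 1 INTRODUCTION

Online advertising combines learning with incentives. A platform repeatedly chooses which ads to display and observes clicks only on those ads. The value of a click is private to the advertiser, who reports it through a bid. The platform wants high welfare, and it wants honest bidding to be optimal whatever the users do.

Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) showed that these goals conflict. Deterministic truthful mechanisms for two advertisers suffer regret of order $T^{2/3}$, whereas bandit algorithms achieve $\sqrt T$ (Auer et al., 2002). Randomization helps: Babaioff, Kleinberg and Slivkins (2015) turn any *monotone* allocation rule into a truthful randomized mechanism, and obtain square-root regret for one slot and stochastic clicks. Slivkins (2011) asked which other bandit problems admit good monotone rules. A recent preprint (arXiv:2612.32604) gives an optimal rule for one slot and adversarial clicks.

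Two gaps remain. First, with three or more advertisers, the welfare lower bound assumes *independence of irrelevant alternatives* (IIA). Babaioff et al. (2014, Section 1.1) ask whether it holds without this axiom. Second, platforms display several ads at once, subject to capacity and compatibility constraints. The multi-slot mechanisms of Gatti et al. (2015) learn stochastic click rates with regret of order $T^{2/3}$. For general constraints, we know of neither a matching lower bound nor a truthful mechanism with regret $\mathrm{poly}(k)\cdot\tilde O(\sqrt T)$ against adversarial clicks.

**Contributions.** In Section 3, we prove an $\Omega(T^{2/3})$ lower bound for every nontrivial constraint and every mechanism that is truthful seed by seed (Theorem 3.3). For one slot, a knockout auction (Algorithm 1) matches it up to an absolute constant. In Section 4, we give an exactly monotone rule (Algorithm 2) for every constraint, with adversarial regret $O(\sqrt{mkT\log(mNT)})$. It yields a truthful randomized mechanism with the same rate. Together, these results determine the exponent of $T$ for every constraint, under both notions of truthfulness.

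**Outline.** Section 2 sets up the model. Sections 3 and 4 treat the two notions of truthfulness, Section 5 gives examples, and Section 6 concludes. Related work and all proofs are in the appendix.

## 2 FRAMEWORK

**Pay-per-click bandits.** There are $k\ge2$ agents and a family $\mathcal A$ of $N$ feasible subsets of $[k]$. Every agent belongs to some feasible set, and the largest feasible set has size $m$. We identify sets with their indicator vectors. The *single-slot* case is the family of singletons.

A click table $\rho\in\{0,1\}^{T\times k}$ is fixed in advance and hidden. The agents submit bids $b\in(0,1]^k$. In round $t$, the mechanism displays $A_t\in\mathcal A$ and observes $\rho_{t,j}$ for $j\in A_t$. After round $T$, it charges each agent $i$ a payment $P_i\in\mathbb R$. Its decisions and payments are measurable functions of the bids, the clicks observed so far, and a random seed. An agent with value $v_i\in(0,1]$ has utility $v_iC_i-P_i$, where $C_i=\sum_t\rho_{t,i}\mathbf 1\{i\in A_t\}$.

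**Truthfulness.** A mechanism is *ex-post truthful* if bidding $v_i$ maximizes agent $i$'s expected utility for every table and all bids of the others. The expectation is over the seed only. It is *universally truthful* if this holds for each seed separately. Deterministic truthful mechanisms are a special case. An allocation rule is *ex-post monotone* if $\mathbb E[C_i]$ is nondecreasing in $b_i$ for every table and all bids of the others.

**Regret.** With $W=\sum_t\sum_{j\in A_t}b_j\rho_{t,j}$, the adversarial regret is
$$R(b,\rho)=\max_{a\in\mathcal A}\sum_{t=1}^T\sum_{j\in a}b_j\rho_{t,j}-\mathbb E[W].$$
When the clicks are independent with $\rho_{t,j}\sim\mathrm{Bernoulli}(\mu_j)$, the stochastic regret is
$$\bar R(b,\mu)=T\max_{a\in\mathcal A}\sum_{j\in a}b_j\mu_j-\mathbb E[W].$$
Since $\bar R(b,\mu)\le\mathbb E_\rho R(b,\rho)$, stochastic lower bounds also hold in the adversarial setting.

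**Contests.** A *contest of size* $\kappa\ge2$ is a pair of disjoint sets $F,K\subseteq[k]$ with $|K|=\kappa$ such that:

- for each $j\in K$, some feasible set contains $F\cup\{j\}$;
- no feasible set contains more than $|F|+1$ agents of $F\cup K$.

If $[k]\notin\mathcal A$, a contest exists. Indeed, take a minimal set contained in no feasible set, let $K$ be two of its elements, and let $F$ be the rest.

## 3 THE PRICE OF UNIVERSAL TRUTHFULNESS

### 3.1 Background: a lower bound under an independence axiom

A single-slot rule satisfies IIA if a change in one agent's bid never moves a round between two other agents. It is *scale-free* if it is invariant under rescaling all bids. A mechanism is *normalized* if an agent with zero value pays nothing. We recall the known result for comparison only.

**Proposition 3.1 (Babaioff et al., 2014).** *For one slot, a deterministic, truthful and normalized mechanism whose rule is non-degenerate, scale-free and IIA has worst-case stochastic regret $\Omega(k^{1/3}T^{2/3})$. A deterministic truthful mechanism attains this rate up to logarithmic factors.*

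Non-degeneracy is a technical condition that excludes behavior occurring only at isolated bids. The proof shows that every round whose click affects later decisions must be allocated independently of the bids. This route has two limitations.

1. Without IIA, that conclusion is false. Algorithm 1 below is truthful, yet the bids decide whom it explores.
2. The argument is tied to displaying exactly one ad per round. It does not cover skipped rounds or several slots.

### 3.2 Towards an unconditional lower bound

We avoid characterizing truthful rules, and ask instead what a mechanism must know. When an agent bids high, the observed clicks must already reveal the bid at which that agent would have lost the round.

**Lemma 3.2.** *Fix a universally truthful mechanism, a seed, an agent $i$, the other bids and a round $t$. For a table $\rho$, let $w(x)$ indicate that $i\in A_t$ when $i$ bids $x$. There is a number $\hat\theta_t$, depending on $\rho$ only through the clicks observed before round $t$ when $i$ bids $1$, such that whenever $w(x_0)=0$:*

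*(i) $\hat\theta_t\ge x_0$;*

*(ii) $\hat\theta_t\le x_1$ for every $x_1\in(x_0,1]$ with $\int_{x_0}^{x_1}w>0$.*

The proof is in Appendix B.1. Low regret forces this critical bid to be close to the value of the best rival. The mechanism must therefore keep estimating the rivals even when they are clearly inferior.

**Theorem 3.3.** *Suppose $\mathcal A$ has a contest of size $\kappa$. There is an instance $(b^\circ,\mu^\circ)$, depending only on the contest, with the following property. If a universally truthful mechanism has stochastic regret at most $R$ on all instances, where $0<R\le T/96$, then*
$$\bar R(b^\circ,\mu^\circ)\ge\frac{(\kappa-1)T^2}{6144\,R^2}.$$
*Consequently, every universally truthful mechanism satisfies*
$$\sup_{b,\mu}\bar R(b,\mu)\ge\min\Big\{\frac T{96},\ \frac{(\kappa-1)^{1/3}T^{2/3}}{19}\Big\}.$$

The proof is in Appendix B.2. It needs none of the four side conditions of Proposition 3.1. In particular, subsidies cannot circumvent the bound. Babaioff et al. phrase their question in terms of *weakly separated* allocation rules, and Appendix B.3 proves the same bound for those rules.

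For one slot we have $\kappa=k$, and the following auction matches the bound.

> **Algorithm 1: Knockout Auction**
>
> **Input:** bids $b$, and $n_l=\lceil(T/k)^{2/3}(3/2)^l\rceil$ for $l\ge1$.
>
> 1. Place the agents on the leftmost $k$ leaves of a complete binary tree of height $\lceil\log_2k\rceil$. Each agent is the champion of its leaf.
> 2. Visit the internal nodes by increasing height $l$, from left to right. If only one child has a champion, promote it. If both do, display the left champion for $n_l$ rounds and then the right one for $n_l$ rounds. Promote the one whose *score* (bid times clicks in this match) is larger, breaking ties to the left.
> 3. Display the champion of the root in all remaining rounds. Stop at round $T$ in any case.
> 4. For each click, charge the infimum of the bids with which the agent would have won all of its previous matches, or $0$ if it has played none.

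**Proposition 3.4.** *For one slot and $k\le T$, Algorithm 1 is deterministic and truthful, and its stochastic regret is at most $28\,k^{1/3}T^{2/3}$.*

**Corollary 3.5.** *For a fixed family $\mathcal A$, the minimax stochastic regret of universally truthful mechanisms is $0$ if $[k]\in\mathcal A$, and $\Theta(T^{2/3})$ otherwise. For one slot and $k\le T$, it is $\Theta(k^{1/3}T^{2/3})$ with absolute constants.*

Both are proved in Appendix B.4. It remains to see whether averaging over the seed restores the rate $\sqrt T$ under every constraint.

## 4 RANDOMIZED MECHANISMS WITH SQUARE-ROOT REGRET

We look for an ex-post monotone rule. Under full information, exponential weights is monotone. Under bandit feedback, a higher bid also changes how often the rivals are observed, and hence the noise in their estimates. This indirect effect has no definite sign, so we design a rule for which the direct effect dominates it.

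**Losses.** We add $m$ dummy agents and pad each feasible set $a$ with the first $m-|a|$ of them, discarding dummies that are never used. There are now $d$ agents, with $m\le d\le2k$, and all feasible sets have size $m$. Let $\ell_{t,j}=1-b_j\rho_{t,j}$ for real agents and $\ell_{t,j}=1$ for dummies. The welfare of $a$ in round $t$ is $m-\langle a,\ell_t\rangle$.

**Parameters.** Let $r$ be the smallest even integer with $r\ge4$ and $2^r\ge mNT^3$, and set
$$\beta=\sqrt{\frac r{mdT}},\qquad\eta=\frac1{216\sqrt{mTr}},\qquad\gamma=\frac{dr}{mT},\qquad\beta_0=\frac r{2mT^2}.$$
If $\gamma>1/4$, we always display a fixed set. This is monotone and has regret at most $mT\le2\sqrt{mdTr}$. From now on $\gamma\le1/4$, which implies $\beta,\beta_0\le1$.

**Anchors.** In each round, the rule learns about one displayed agent, called the *anchor*. Given cumulative loss estimates $L\in\mathbb R^d$, define
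$$\Phi(L)=\min_y\Big\{\sum_{j,a}y(j,a)\langle a,L\rangle+\frac1\beta\sum_{j,a}y(j,a)\ln y(j,a)-\frac2\eta\sum_{j=1}^d\sqrt{q_j}\Big\}.\tag{1}$$
Here $y$ ranges over distributions on pairs $(j,a)$ with $j\in a\in\mathcal A$, and $q_j=\sum_ay(j,a)$. Let $q(L)$ be this marginal at the minimizer. The conditional law of $a$ given $j$ at the minimizer is
$$G_j(a)=\frac{\mathbf 1\{j\in a\}\,e^{-\beta\langle a,L\rangle}}{Z_j},\qquad Z_j=\sum_{a\ni j}e^{-\beta\langle a,L\rangle}.$$
We also define $G_0(a)\propto e^{-\beta_0\langle a,L\rangle}$ on $\mathcal A$, and $\pi_j(L)=(1-2\gamma)q_j(L)+\gamma/d$ for $j\in[d]$.

> **Algorithm 2: Anchored Exponential Weights**
>
> **Input:** bids $b$. Initialize $L_1=0$.
>
> **For** $t=1,\dots,T$, with all quantities evaluated at $L_t$:
>
> 1. Draw $J$ with $\mathbb P(J=0)=\gamma$ and $\mathbb P(J=j)=\pi_j$ for $j\in[d]$.
> 2. Display $A_t\sim G_J$.
> 3. If $J=0$, set $L_{t+1}=L_t$. Otherwise, draw $\xi$ uniformly from $[0,2]$ and set $L_{t+1}=L_t+\xi\,\dfrac{\ell_{t,J}}{\pi_J}\,e_J$.

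The update is observable because $J\in A_t$, and unbiased because $\mathbb E\xi=1$. The square-root term in (1) makes small anchor probabilities react slowly to $L$.

**Proposition 4.1.** *For all bids and tables, Algorithm 2 satisfies $R(b,\rho)\le619\sqrt{mkTr}$.*

The proof is in Appendix C.2.

**Exact monotonicity of Algorithm 2.** Let $p_i(L)$ be the probability that agent $i$ is displayed in state $L$, and put $\|\Delta\|=\max_{a\in\mathcal A}|\langle a,\Delta\rangle|$. Since $\pi_j\ge\pi_{\min}:=r/(mT)$, the state in round $s$ lies in
$$\mathcal L_s=\Big\{L\ge0:\ \sum_jL_j\le 2(s-1)/\pi_{\min}\Big\}.$$
The first lemma says that increasing $L_i$ lowers $p_i$, even if the other coordinates move slightly at the same time.

**Lemma 4.2.** *Let $i$ be absent from some feasible set, and let $h(L)=-\partial_ip_i(L)$. For all $L\in\mathcal L_T$ and $\Delta\in\mathbb R^d$,*
$$-\langle\nabla p_i(L),e_i+\Delta\rangle\ge h(L)\,(1-2\|\Delta\|)\qquad\text{and}\qquad2^{-r}\le h(L)\le\tfrac14.$$

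The second lemma says that a perturbation in direction $e_i$ stays close to $e_i$ during the whole run. This is the purpose of $\xi$: it lets us rewrite a change in the *probability* of an update as a change in its *size*.

**Lemma 4.3.** *Fix the losses, an agent $i$ and rounds $s\le t$. Let $V_s(L)$ be the probability that $i\in A_t$ when Algorithm 2 starts in round $s$ from state $L$. There is a random vector $\Delta$, defined along this run, such that*
$$\partial_iV_s(L)=\mathbb E\langle\nabla p_i(L_t),e_i+\Delta\rangle\qquad\text{and}\qquad\mathbb E\|\Delta\|^r\le8^{-r}.$$

These lemmas are proved in Appendices C.3 and C.4. Together, they give the main result of this section.

**Theorem 4.4.** *For every family $\mathcal A$, every table, every round $t$ and all bids of the others, the probability that Algorithm 2 displays agent $i$ in round $t$ is nondecreasing in $b_i$. In particular, Algorithm 2 is ex-post monotone.*

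The bid resampling of Babaioff et al. (2015) then supplies payments.

**Corollary 4.5.** *Every family $\mathcal A$ admits an ex-post truthful mechanism that never charges more than $b_iC_i$ and satisfies, for all bids and tables,*
$$R(b,\rho)\le620\sqrt{mkTr}=O\big(\sqrt{mkT\log(mNT)}\big).$$

The proofs are in Appendices C.5 and C.6. Whenever $[k]\notin\mathcal A$, regret $\Omega(\sqrt T)$ is unavoidable even without incentives (Appendix C.6). The worst-case rate over families without incentives is of order $\sqrt{mkT}$ for $T\ge k\ge2m$ (Audibert et al., 2014). Our bound exceeds it by a factor $O(\sqrt{\log(mNT)})$.

## 5 EXAMPLES

With $m<k$ identical slots, any $m-1$ agents can serve as $F$, which gives a contest of size $k-m+1$. If the agents are the edges of the complete graph on $n\ge3$ vertices and the feasible sets are its spanning trees, let $K$ be a balanced cut and let $F$ consist of a spanning tree of each side. This gives $\kappa=\lfloor n^2/4\rfloor$. For $T\ge k$, we obtain the following rates.

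| Feasible sets | Universally truthful, stochastic clicks | Ex-post truthful, adversarial clicks |
|---|---|---|
| One slot | $\Theta(k^{1/3}T^{2/3})$ | $O(\sqrt{kT\log T})$ |
| $m$ slots | $\Omega((k-m)^{1/3}T^{2/3})$ | $O(m\sqrt{kT\log T})$ |
| Spanning trees | $\Omega((nT)^{2/3})$ | $O(n^2\sqrt{T\log T})$ |

We claim no novelty for the upper right entry, which is the setting of arXiv:2612.32604.

A round of Algorithm 2 computes the sums $Z_j$, solves for one normalizing scalar and samples from one $G_j$. In these examples, the sums and samples are available in polynomial time through elementary symmetric polynomials or the matrix-tree theorem. Our statements assume exact real arithmetic.

## 6 CONCLUSION

Whenever ads compete for display, truthfulness for every seed costs regret of order $T^{2/3}$, while truthfulness in expectation over the seed is compatible with $\tilde O(\sqrt T)$. For one slot, the first rate is now known up to an absolute constant without IIA.

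For several slots, we have not determined the optimal dependence on $m$ and $k$ under either notion. The payments in Corollary 4.5 also inherit the rare, large rebates of bid resampling. Finally, our model assumes that a click does not depend on the ad's position or on the other ads displayed. Removing that assumption is a natural next step.

# APPENDIX

## A EXTENDED RELATED WORK

**Deterministic bandit mechanisms.** Truthful payments are determined by an integral over counterfactual bids (Myerson, 1981; Archer and Tardos, 2001). Babaioff et al. (2014) and Devanur and Kakade (2009) observed that this integral may involve unobserved clicks, and derived lower bounds for welfare and revenue respectively. Our comparison of two tables that differ in one click comes from these works. We use it to extract an estimator, to which we apply the change-of-measure argument of Auer et al. (2002). Das Sarma et al. (2012) and Gatti et al. (2015) study multi-slot models with position-dependent click rates. Elimination with growing sample sizes, as in Algorithm 1, goes back to Feige et al. (1994) and Even-Dar et al. (2006).

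**Monotone allocations.** The reduction from truthfulness to monotonicity in Appendix C.6 is due to Babaioff et al. (2015). Wilkens and Sivan (2012) study its tradeoff between welfare and payment variance. Single-slot rules do not directly extend to our setting. Treating each feasible set as an arm gives regret of order $\sqrt{NT}$, which can be exponential in $m$, and one bid then affects many arms at once.

**Regularization and sensitivity.** The square-root regularizer originates with Audibert and Bubeck (2009), and Zimmert and Seldin (2020) combine it with Shannon entropy. In (1), the entropy acts on anchor–set pairs and the square root acts on anchors only. Differentiating an expectation along sample paths is the method of perturbation analysis (Glasserman, 1991).

## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 3.2

Let $\rho^0$ agree with $\rho$ before round $t$ and vanish from round $t$ on. Let $\rho^1$ equal $\rho^0$, except that $\rho^1_{t,i}=1$. For $c\in\{0,1\}$, let $C^c(x)$ and $P^c(x)$ be the clicks and payment of $i$ with bid $x$ on $\rho^c$. By truthfulness,
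$$U^c(x):=xC^c(x)-P^c(x)=\max_{y}\{xC^c(y)-P^c(y)\}.$$
Thus $U^c$ is convex and Lipschitz with subgradient $C^c$, and $U^c(x')-U^c(x)=\int_x^{x'}C^c$.

For any bid, the runs on $\rho$, $\rho^0$ and $\rho^1$ make the same decisions up to and including round $t$. The last two tables have no later clicks. Hence $C^1-C^0=w$, and $D=U^1-U^0$ satisfies
$$D(x')-D(x)=\int_x^{x'}w.$$
If $w(x)=0$, the only entry where $\rho^0$ and $\rho^1$ differ is never observed. The two runs then coincide, payments included, so
$$w(x)=0\ \Longrightarrow\ D(x)=0.\tag{2}$$

Set $\hat\theta_t=1-D(1)$. This number is determined by the observations before round $t$ at bid $1$, because both tables are known from round $t$ on.

Suppose $w(x_0)=0$. By (2), $D(x)=\int_{x_0}^xw$. Therefore $D(1)\le1-x_0$, which is (i). If $\int_{x_0}^{x_1}w>0$, then $D>0$ on $[x_1,1]$. By (2), $w=1$ on this interval, so $D(1)\ge1-x_1$, which is (ii). ∎

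### B.2 Proof of Theorem 3.3

**Instances.** Let $(F,K)$ be the contest, fix $i\in K$, and put $K'=K\setminus\{i\}$. Let $\varepsilon=6R/T\le1/16$. All agents other than $i$ bid $1$ throughout, and $b^\circ$ is the all-ones profile. The rates $\mu^\circ$ equal $1$ on $F\cup\{i\}$, $1/2$ on $K'$, and $0$ elsewhere. For $j\in K'$, let $\mu^j$ be obtained by raising the rate of $j$ to $1/2+4\varepsilon$.

Draw a uniform round $t\in[T]$, independently of the seed and the table. Write $\mathbb P_\circ$ and $\mathbb P_j$ for the joint laws, and let $w$ and $\hat\theta_t$ be as in Lemma 3.2.

**Consequences of low regret.** When $i$ bids $x$, the best expected welfare per round is $|F|+\max\{x,\max_{j\in K'}\mu_j\}$. A feasible set containing $i$ has expected welfare at most $|F|+x$. One without $i$ has at most $|F|+\max_{j\in K'}\mu_j$. Each of the following events therefore costs at least $\varepsilon$ in round $t$, and so has probability at most $R/(\varepsilon T)=1/6$:

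- $w(1/2-\varepsilon)=1$, under $\mathbb P_\circ$;
- $w(y)=0$, under $\mathbb P_\circ$, for any fixed $y\in I:=[1/2+\varepsilon,\,1/2+2\varepsilon]$;
- $w(1/2+3\varepsilon)=1$, under $\mathbb P_j$.

Let $E=\{\hat\theta_t\ge1/2+3\varepsilon\}$. Lemma 3.2(i) gives $\mathbb P_j(E)\ge5/6$. By Lemma 3.2(ii), on $E$ either $w(1/2-\varepsilon)=1$, or $w$ vanishes almost everywhere on $I$. By Fubini's theorem,
$$\mathbb P_\circ(E)\le\frac16+\frac1\varepsilon\int_I\mathbb P_\circ(w(y)=0)\,dy\le\frac13.$$

**Change of measure.** The event $E$ is determined by the seed, the round $t$ and the observations of the run at $b^\circ$. Let $T_j$ count the displays of $j$ in that run. Apply Pinsker's inequality and the chain rule to the law of these variables, using $\mathbb P_j(E)-\mathbb P_\circ(E)\ge1/2$:
$$\frac12\le\mathbb E_\circ[T_j]\ \mathrm{kl}\big(\tfrac12,\tfrac12+4\varepsilon\big)=\frac{\mathbb E_\circ[T_j]}2\ln\frac1{1-64\varepsilon^2}\le\frac{128}3\,\varepsilon^2\,\mathbb E_\circ[T_j].$$
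The last step uses $64\varepsilon^2\le1/4$. Hence $\mathbb E_\circ[T_j]\ge T^2/(3072R^2)$ for every $j\in K'$.

On $(b^\circ,\mu^\circ)$, the optimum per round is $|F|+1$, and a feasible set $a$ has expected welfare at most $|F|+1-|a\cap K'|/2$. Thus
$$\bar R(b^\circ,\mu^\circ)\ge\frac12\sum_{j\in K'}\mathbb E_\circ[T_j]\ge\frac{(\kappa-1)T^2}{6144R^2}.$$
The left side is at most $R$, and $6144<19^3$. So every positive upper bound $R\le T/96$ on the regret is at least $(\kappa-1)^{1/3}T^{2/3}/19$, which proves the second claim. ∎

### B.3 Weakly separated rules

Babaioff et al. (2014, Definition 1.4) call a deterministic single-slot rule *weakly separated* if the following holds for all bids and tables. Whenever flipping the click observed in round $s$ changes whether agent $i$ is displayed in some later round, $i$ cannot change the allocation of round $s$ by raising its bid. We show that Theorem 3.3 holds for these rules, with $\kappa=k$.

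Take two tables with the same column $i$ and the same observations when $i$ bids $1$. Pass from one to the other by flipping entries $(s,j)$, $j\ne i$, one at a time. None of these entries is observed at bid $1$, so that run never changes.

Suppose one flip changed the allocation of $i$ at a bid $x<1$. Then round $s$ displays $j$ at bid $x$. By weak separation, it also displays $j$ at bid $1$, a contradiction.

In our instances, column $i$ consists of ones. The event $E=\{w(1/2+3\varepsilon)=0\}$ is therefore determined by $t$ and the observations at $b^\circ$. The welfare comparisons of Appendix B.2 give $\mathbb P_\circ(E)\le1/6$ and $\mathbb P_j(E)\ge5/6$. The change-of-measure step applies unchanged. ∎

### B.4 Proofs of Proposition 3.4 and Corollary 3.5

**Truthfulness.** Fix the table and the bids of all agents but $i$. The rounds reserved for the champion of each node are fixed in advance. Consider a match on the path from $i$ to the root. The opponent comes from a subtree without $i$, so its score $\sigma$ does not depend on $b_i$. Neither does the number $c$ of clicks that $i$ would get in the match. If present, $i$ wins exactly when $b_ic>\sigma$ or when $b_ic\ge\sigma$, according to its side.

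Consequently, the bids for which $i$ is displayed in a given round form an upward closed set that does not depend on $b_i$. If $i$ is displayed, it has played all the relevant earlier matches. The infimum $\theta$ of that set is then known, and it is the price charged. A display gives utility $\rho_{t,i}(v_i-\theta)$. The bid $v_i$ obtains the display if $v_i>\theta$ and avoids it if $v_i<\theta$, so it is optimal in every round.

**Regret.** Put $n=(T/k)^{2/3}\ge1$. There are at most $2k\,2^{-l}$ matches at height $l$, and $n_l\le2n(3/2)^l$. The tournament thus lasts at most $8kn\sum_{l\ge1}(3/4)^l=24kn$ rounds. If it does not finish, the regret is at most $T\le24kn$.

Call $b_j\mu_j$ the worth of agent $j$. If the worse champion wins a match, the difference in worth is at most the absolute error of its empirical estimate. Given the two champions, this error has mean zero and variance at most $1/(2n_l)$. Follow the path from the best agent to the root. The expected worth of the champion decreases in total by at most
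$$\sum_{l\ge1}\frac1{\sqrt{2n_l}}\le\frac1{\sqrt{2n}}\sum_{l\ge1}\Big(\frac23\Big)^{l/2}\le\frac4{\sqrt n}.$$
The regret is at most $24kn+4T/\sqrt n=28k^{1/3}T^{2/3}$. This proves Proposition 3.4.

**General families.** The lower bounds in Corollary 3.5 follow from Theorem 3.3. If $[k]\in\mathcal A$, displaying everyone for free has zero regret.

Otherwise, we use the two-phase design of Babaioff et al. (2014) and Devanur and Kakade (2009). For each agent $j$, display a fixed set containing $j$ for $n=\lceil T^{2/3}\rceil$ free rounds, and record the empirical rate $\hat\mu_j$. Then commit to the first maximizer of $\sum_{j\in a}b_j\hat\mu_j$ in a fixed order on $\mathcal A$.

A selected agent remains selected at higher bids, and its critical bid is computable from $\hat\mu$ and the other bids. Charging that bid per click is truthful. The committed set loses at most $\sum_j|\hat\mu_j-\mu_j|$ per round. The regret is therefore at most $mkn+kT/(2\sqrt n)$, which is $O(T^{2/3})$ for fixed $\mathcal A$. ∎

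## C PROOFS OF SECTION 4

### C.1 Properties of the minimizer

Let $x^j=\mathbb E_{a\sim G_j}[a]$ for $0\le j\le d$, and let $M_j=-\beta^{-1}\ln Z_j$ for $j\in[d]$. For fixed $q$, the Gibbs variational formula shows that the optimal conditional laws in (1) are the $G_j$. It remains to minimize
$$\sum_j\Big(q_jM_j+\frac1\beta q_j\ln q_j-\frac2\eta\sqrt{q_j}\Big)$$
over the simplex. The minimizer is interior and is characterized by
$$\varphi(q_j)=\lambda-M_j,\qquad\varphi(z):=\frac{\ln z}\beta-\frac1{\eta\sqrt z},$$
where $\lambda$ normalizes $q$. The map $\varphi$ is a smooth bijection from $(0,\infty)$ to $\mathbb R$ with positive derivative. By the implicit function theorem, $q$ is smooth in $L$. Exponentiating gives
$$\frac{q_j}{Z_j}=\exp\Big(\beta\lambda+\frac\beta{\eta\sqrt{q_j}}\Big).\tag{3}$$

Put $u_j=1/\varphi'(q_j)$, $u=\sum_ju_j$ and $\bar x=\sum_ju_jx^j/u$. Since $\varphi'(z)=1/(\beta z)+1/(2\eta z^{3/2})$,
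$$u_j\le\min\{\beta q_j,\ 2\eta q_j^{3/2}\}.\tag{4}$$
Finally, $\nabla M_j=x^j$ and $\sum_j\nabla q_j=0$. Differentiating the optimality condition yields $\nabla\lambda=\bar x$ and
$$\nabla q_j=-u_j(x^j-\bar x).\tag{5}$$

### C.2 Proof of Proposition 4.1

Let $\tilde p=\sum_jq_jx^j$. We first show that
$$\sum_{l=1}^d\frac{\tilde p_l}{q_l}=\sum_{j,l}\frac{q_jx^j_l}{q_l}\le2md.\tag{6}$$
If $q_j\le q_l$, the summand is at most $x^j_l$. If $q_j>q_l$, then (3) gives $q_j/Z_j\le q_l/Z_l$. Since $Z_jx^j_l=Z_lx^l_j$, the summand is then at most $x^l_j$. The coordinates of each $x^j$ sum to $m$, so (6) follows.

Let $y$ be the minimizer of (1) at $L_t$, and let $\hat\ell_t=L_{t+1}-L_t\ge0$. The point $y$ is interior and the last term of (1) is convex. Hence the objective at any $y'$ is at least $\Phi(L_t)+\mathrm{KL}(y'\|y)/\beta$. By the Gibbs variational formula,
$$\Phi(L_{t+1})-\Phi(L_t)\ge-\frac1\beta\ln\mathbb E_y\,e^{-\beta\langle a,\hat\ell_t\rangle}\ge\langle\tilde p,\hat\ell_t\rangle-\frac\beta2\,\mathbb E_y\langle a,\hat\ell_t\rangle^2.$$
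The second step uses $\ln z\le z-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

Given $L_t$, we have $\mathbb E\hat\ell_t=\ell_t$. The vector $\hat\ell_t$ has at most one nonzero coordinate, $\mathbb E\xi^2=4/3$, and $\pi_l\ge q_l/2$. By (6),
$$\mathbb E\big[\mathbb E_y\langle a,\hat\ell_t\rangle^2\,\big|\,L_t\big]\le\frac43\sum_l\frac{\tilde p_l}{\pi_l}\le\frac{16}3md.$$

There are $mN$ pairs $(j,a)$, so $\Phi(0)\ge-\ln(mN)/\beta-2\sqrt d/\eta$. Evaluating (1) at a point mass gives $\Phi(L_{T+1})\le\langle a^\star,L_{T+1}\rangle$ for any $a^\star\in\mathcal A$. The conditional expected loss of $A_t$ is at most $\langle\tilde p,\ell_t\rangle+2\gamma m$. Summing over $t$ and using $\ln(mN)\le r$,
$$R(b,\rho)\le\frac r\beta+\frac{2\sqrt d}\eta+\frac83\beta mdT+2dr\le\Big(1+432+\frac83+1\Big)\sqrt{mdTr}.$$
For the last term, we used $4dr\le mT$. Since $d\le2k$, the result follows. ∎

### C.3 Proof of Lemma 4.2

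For a distribution $Q$ on $\mathcal A$, let $\Sigma(Q)$ be the covariance matrix of $a\sim Q$. The Jacobian of $x^j$ is $-\beta\Sigma(G_j)$ for $j\in[d]$, and that of $x^0$ is $-\beta_0\Sigma(G_0)$. Since $p=\sum_{j=1}^d\pi_jx^j+\gamma x^0$, equation (5) gives
$$-Dp=\beta\sum_j\pi_j\Sigma(G_j)+(1-2\gamma)\sum_ju_j(x^j-\bar x)(x^j-\bar x)^\top+\gamma\beta_0\Sigma(G_0).$$
Let $\bar G=\sum_ju_jG_j/u$. By the law of total covariance,
$$-Dp=\sum_j\big(\beta\pi_j-(1-2\gamma)u_j\big)\Sigma(G_j)+(1-2\gamma)u\,\Sigma(\bar G)+\gamma\beta_0\Sigma(G_0).\tag{7}$$
By (4), all coefficients in (7) are nonnegative. Their sum is $(1-\gamma)\beta+\gamma\beta_0\le1$.

Because $a_i$ is binary, any $Q$ with $\mathrm{Var}_Q(a_i)>0$ satisfies
$$e_i^\top\Sigma(Q)(e_i+\Delta)=\mathrm{Var}_Q(a_i)\Big(1+\mathbb E_Q[\langle a,\Delta\rangle\mid a_i=1]-\mathbb E_Q[\langle a,\Delta\rangle\mid a_i=0]\Big).$$
This is at least $\mathrm{Var}_Q(a_i)(1-2\|\Delta\|)$, a bound that also holds when the variance is zero. Summing over the terms of (7) proves the first claim. Since $\mathrm{Var}_Q(a_i)\le1/4$, we also get $h\le1/4$.

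On $\mathcal L_T$, we have $0\le\langle a,L\rangle\le2T/\pi_{\min}=1/\beta_0$. Thus $G_0(a)\ge1/(eN)$ for every $a$. Both values of $a_i$ occur in $\mathcal A$, so $\mathrm{Var}_{G_0}(a_i)\ge1/(2eN)$. Using $\gamma\ge r/T$ and $r\ge4$,
$$h(L)\ge\frac{\gamma\beta_0}{2eN}\ge\frac{r^2}{4e\,mNT^3}\ge2^{-r}.\qquad∎$$

### C.4 Proof of Lemma 4.3

**Differentiating one round.** We have $V_t=p_i$ and, for $s<t$,
$$V_s(L)=V_{s+1}(L)+\sum_{j=1}^d\pi_j(L)\,\mathbb E_\xi\Big[V_{s+1}\Big(L+\frac{\xi\ell_{s,j}}{\pi_j(L)}e_j\Big)-V_{s+1}(L)\Big].$$
The $\pi_j$ are smooth and at least $\pi_{\min}$, and $\xi$ is bounded. By backward induction, each $V_s$ is smooth and we may differentiate under the expectation.

Fix $L$ and a direction $\delta$. Let $L'$ be the next state, and write
$$\dot\pi_j=\langle\nabla\pi_j(L),\delta\rangle,\qquad f_j(z)=V_{s+1}\Big(L+\frac{z\ell_{s,j}}{\pi_j}e_j\Big).$$
The chain rule gives
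$$\langle\nabla V_s(L),\delta\rangle=\mathbb E\langle\nabla V_{s+1}(L'),\delta\rangle+\sum_j\dot\pi_j\,\mathbb E\big[f_j(\xi)-f_j(0)-\xi f_j'(\xi)\big].$$
Since $\xi$ is uniform on $[0,2]$,
$$\mathbb E[f_j(\xi)-f_j(0)]=\int_0^2f_j'(z)\,\frac{2-z}2\,dz=\mathbb E[(2-\xi)f_j'(\xi)].$$
On the event $J=j$, which has probability $\pi_j$, we have $f_j'(\xi)=(\ell_{s,j}/\pi_j)\,\partial_jV_{s+1}(L')$. Therefore
$$\langle\nabla V_s(L),\delta\rangle=\mathbb E\langle\nabla V_{s+1}(L'),\delta'\rangle,\qquad\delta'=\delta+(2-2\xi)\,\ell_{s,J}\,\frac{\dot\pi_J}{\pi_J^2}\,e_J,\tag{8}$$
with $\delta'=\delta$ when $J=0$.

Start from $\delta_s=e_i$, and update $\delta$ by (8) in each round, using the same $J$ and $\xi$ as the algorithm. Iterating (8) proves the identity of the lemma with $\Delta=\delta_t-e_i$.

**Bounding the moments.** Condition on the past of some round, and write the current direction as $\delta=e_i+\Delta$. Define $\Gamma>0$ by
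$$\Gamma^r=16^{-r}+\sum_{a\in\mathcal A}\langle a,\Delta\rangle^r.$$
As $r$ is even, $\|\Delta\|\le\Gamma$ and $1\le16\Gamma$. The vectors $x^j$ and $\bar x$ are convex combinations of feasible sets, so
$$|\langle x^j-\bar x,\delta\rangle|\le1+2\|\Delta\|\le18\Gamma.$$
By (4) and $1-2\gamma\ge1/2$, we have $(1-2\gamma)u_j\le3\eta\pi_j^{3/2}$. Together with (5), this gives $|\dot\pi_j|\le54\,\eta\,\Gamma\pi_j^{3/2}$.

Let $X_a=\langle a,\delta'-\delta\rangle$. It vanishes unless $J\in a$, in which case $|X_a|\le108\,\eta\,\Gamma/\sqrt{\pi_J}$. Its law is symmetric, because $2-2\xi$ is symmetric and independent of $J$. Its odd moments thus vanish. For even $n\ge2$,
$$\mathbb E X_a^n\le\sum_{j\in a}\pi_j^{1-n/2}(108\,\eta\,\Gamma)^n\le m\pi_{\min}\Big(\frac{108\,\eta\,\Gamma}{\sqrt{\pi_{\min}}}\Big)^n=\frac rT\Big(\frac\Gamma{2r}\Big)^n.$$
For $n\le r$, Hölder's inequality and $N\le2^r$ give
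$$\sum_a|\langle a,\Delta\rangle|^{r-n}\le N^{n/r}\,\Gamma^{r-n}\le2^n\Gamma^{r-n}.$$

Let $\Gamma'$ be the next value of $\Gamma$. Expanding $(\langle a,\Delta\rangle+X_a)^r$ and using $\binom rn\le r^n/n!$,
$$\mathbb E(\Gamma')^r\le\Gamma^r\Big(1+\frac rT\sum_{n\ge2\text{ even}}\frac1{n!}\Big)\le\Gamma^r\,2^{r/T}.$$
The last step uses $\cosh1-1<\ln2$. Initially $\Gamma=1/16$, and there are at most $T$ rounds. In round $t$, we conclude that $\mathbb E\|\Delta\|^r\le\mathbb E\Gamma^r\le2^r16^{-r}=8^{-r}$. ∎

### C.5 Proof of Theorem 4.4

If $i$ belongs to every feasible set, there is nothing to prove. Otherwise, fix arbitrary losses in $[0,1]$, rounds $s\le t$ and a state $L\in\mathcal L_s$. The run started from $L$ satisfies $L_t\in\mathcal L_T$.

For every $z\ge0$, we have $1-2z\ge\frac12\big(1-(4z)^r\big)$. Indeed, the left side is at least $1/2$ when $z\le1/4$, and $(4z)^r\ge4z$ otherwise. Lemmas 4.2 and 4.3 now give
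$$-\partial_iV_s(L)\ge\frac12\,\mathbb E\Big[h(L_t)\big(1-(4\|\Delta\|)^r\big)\Big]\ge\frac12\Big(2^{-r}-\frac14\,2^{-r}\Big)>0.$$

For $s<t$, we have $\mathbb P(i\in A_t)=\mathbb E\,V_{s+1}(L_{s+1})$. Neither the function $V_{s+1}$ nor the law of $(L_s,J,\xi)$ in round $s$ depends on $\ell_{s,i}$. Decreasing $\ell_{s,i}$ can only decrease coordinate $i$ of $L_{s+1}$, along a segment within $\mathcal L_{s+1}$. It therefore cannot decrease $\mathbb P(i\in A_t)$.

Raising $b_i$ weakly decreases each of $\ell_{1,i},\dots,\ell_{t-1,i}$ and leaves the other agents' losses unchanged. Making these changes one at a time proves the claim. Multiplying by $\rho_{t,i}$ and summing over $t$ gives ex-post monotonicity. ∎

### C.6 Proof of Corollary 4.5

We recall the construction of Babaioff et al. (2015), with its short verification. Let $\nu=(mkT)^{-1/2}$. Independently for each agent, set $\chi_i=1$ with probability $1-\nu$, and otherwise draw $\chi_i\in(0,1)$ with density $(1-\nu)z^{-\nu}$. Run Algorithm 2 on the bids $\chi_ib_i$, and charge
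$$P_i=b_iC_i\Big(1-\frac{\mathbf 1\{\chi_i<1\}}\nu\Big)\le b_iC_i.$$

**Truthfulness.** Fix the table and the other bids. Let $c(x)$ be the expected number of clicks of $i$ when its modified bid is $x$. By Theorem 4.4, $c$ is nondecreasing. So are
$$g(x)=\mathbb E[c(\chi_ix)\mid\chi_i<1]=(1-\nu)x^{\nu-1}\int_0^xc(z)z^{-\nu}\,dz$$
and $\bar c=(1-\nu)c+\nu g$. The latter is the expected number of clicks as a function of the submitted bid.

The function $xg(x)$ is absolutely continuous, vanishes at $0$, and has derivative $\bar c(x)$ almost everywhere. The expected payment at bid $x$ is therefore $x\bar c(x)-xg(x)=x\bar c(x)-\int_0^x\bar c$. Bidding $v_i$ instead of $x$ increases the expected utility by
$$\int_x^{v_i}\big(\bar c(z)-\bar c(x)\big)\,dz\ge0.$$

**Regret.** Some bid is modified with probability at most $k\nu$. This adds at most $k\nu\cdot mT=\sqrt{mkT}$ to the bound of Proposition 4.1. ∎

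**Optimality of the exponent.** Take a contest and distinct agents $i,j\in K$. Give rate $1$ to $F\cup\{i\}$, rate $1/2\pm\varepsilon$ to $j$, and rate $0$ to all others. Let $i$ bid $1/2$ and all others bid $1$. Displaying $i$ costs at least $\varepsilon$ under the plus sign, and omitting $i$ costs at least $\varepsilon$ under the minus sign. For $\varepsilon=1/(8\sqrt T)$, Pinsker's inequality bounds the total variation between the two laws of the whole table by $1/2$. Every rule thus has regret at least $\varepsilon T/4=\sqrt T/32$ on one of the two instances.
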